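# Local linear Fréchet regression with toroidal predictors under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of local Fréchet regression on a $d$-dimensional torus assumes a positive and regular design density. We determine what survives, at almost every design point, when that assumption is removed. The response space is compact, and the bandwidths are deterministic with regular polynomial decay. Under second-order smoothness, growth and entropy conditions, the local linear estimator keeps its stochastic rate for every design. Its smoothing bias grows by at most a factor $\psi_n$, for any nondecreasing sequence with $\sum_n 1/(n\psi_n^2)<\infty$. For $d\ge2$ this test is exact. In particular, for $d\ge2$ and responses in $[0,1]$, the estimator can be tuned to attain the rate $n^{-2/(d+4)}(\log n)^\kappa$ under all designs if and only if $\kappa>d/(2d+8)$. For $d\geq2$ we also construct a continuous binary regression for which it is inconsistent almost everywhere. A cap on the weights restores both consistency and the rate without logarithms.

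## 1 Introduction

A predictor with several periodic components takes values in a torus, but it need not spread over the torus. The time of day and the day of the year are read from one clock, angles may be recorded on a grid, and physical constraints may tie one angle to another. The distribution of the predictor, which we call the design, then has no density. We ask how much of the theory of local smoothing depends on that density.

Our responses lie in a metric space, as in the Fréchet regression of Petersen and Müller (2019). For toroidal predictors, Im and Jeon (2026a) introduced local constant and local linear estimators. They proved consistency under a positive continuous design density. Under a twice differentiable density they obtained convergence rates, equal to $n^{-2/(d+4)}$ in regular cases. Im and Jeon (2026b) extended the methods to Riemannian predictors. The uniform rates of Im (2026) and the robust minimax theory of Im and Kurisu (2026) also use a positive smooth density, while Schötz (2022) used an equispaced design.

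For scalar local constant estimators, no density is needed. Devroye (1981) and Greblicki et al. (1984) proved consistency at almost every point of an arbitrary design. Krzyżak and Pawlak (1987) obtained the corresponding rates for smoothness up to order one; see also Schafgans and Zinde-Walsh (2026). Less is known about local linear fitting. Rare samples can make its mean squared error infinite (Seifert and Gasser (1996); Section 5.4 of Györfi et al. (2002)), but this does not prevent convergence in probability. Stone (1977), Kohler (2002) and Linke et al. (2022) proved consistency of modified fits for general designs, and Gaïffas (2005) found rates at a point where a univariate density degenerates. We know of no sharp almost everywhere rate for the unmodified fit under arbitrary designs, even for scalar responses.

We obtain three results, for compact response spaces and bandwidths with regular polynomial decay.

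1. For $d\ge2$, the design conditions cannot be dropped from the consistency theorem of Im and Jeon (2026a). The local linear estimator can fail at almost every point while the local constant estimator is consistent.
2. They can be dropped from the local linear rate theorem at almost every point, if the response space has polynomial metric entropy. The price is a factor slightly larger than $\sqrt{\log n}$ in the smoothing bias. For $d\ge2$ we identify the admissible factors by an exact series test.
3. Both defects belong to the least squares weights. Under the respective smoothness and response conditions, a capped estimator is consistent and attains the original rate at almost every point of every design.

Our counterexamples use Cantor-type designs, so they do not conflict with the theorems of Im and Jeon (2026a). Section 2 defines the estimators and Section 3 states the results. The Supplementary Material contains the proofs.

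## 2 Problem setting and estimators

### 2.1 Problem setting

We use angle coordinates on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $(\mathbb M,d_{\mathbb M})$ be a compact metric space, and let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb T^d\times\mathbb M$. The design $\mu$ is the law of $X$ and is unrestricted. Put
$$M_\oplus(x,y):=\mathbb E[d_{\mathbb M}^2(Y,y)\mid X=x],\qquad m_\oplus(x):=\operatorname*{argmin}_{y\in\mathbb M}M_\oplus(x,y).$$
If there are several minimizers, the distance to $m_\oplus(x)$ means the distance to the set of them.

**Example 2.1.** Im and Jeon (2026a) consider the Wasserstein space on a compact interval, graph Laplacians with bounded edge weights, and compact Riemannian manifolds. These spaces are compact and contain geodesic segments. Their $\epsilon$-entropy is $O(1/\epsilon)$; for the first, see Theorem 2.7.5 of van der Vaart and Wellner (1996).

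### 2.2 Local constant and local linear estimators

Fix $x\in\mathbb T^d$ and a bandwidth vector $\mathbf h=\mathbf h_n=(h_{n,1},\dots,h_{n,d})$. Write $X_i=x+\theta_i$ with $\theta_i\in[-\pi,\pi)^d$. For a function $L:[0,\infty)\to[0,\infty)$, define
$$K_i:=\prod_{\ell=1}^dL\Big(\frac{1-\cos\theta_{i\ell}}{h_{n,\ell}^2}\Big),\qquad u_i:=\Big(\frac{\theta_{i\ell}}{h_{n,\ell}}\Big)_{\ell\le d},\qquad \rho_n:=\prod_{\ell=1}^dh_{n,\ell}.$$
Each of our estimators is a measurable minimizer over $y\in\mathbb M$ of
$$\hat M(y):=\sum_{i=1}^nW_i\,d_{\mathbb M}^2(Y_i,y).$$
The local constant estimator $\hat m_{\mathbf h,0}(x)$ uses $W_i=K_i/\sum_jK_j$. The local linear estimator $\hat m_{\mathbf h,1}(x)$ uses the minimizer $W$ of $\sum_{i:K_i>0}w_i^2/K_i$ over
$$\mathcal W:=\Big\{w\in\mathbb R^n:\ \sum_iw_i=1,\ \sum_iw_i\theta_i=0,\ w_i=0\text{ whenever }K_i=0\Big\}.$$
By Lagrange's rule, these weights are $K_i$ times an affine function of $\theta_i$. Thus $\sum_iW_i\zeta_i$ is the intercept of the weighted least squares fit to scalars $\zeta_i$. The estimator agrees with that of Im and Jeon (2026a) whenever theirs is defined, and our definition also allows a singular local design matrix.

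### 2.3 Capped local linear estimator

Define the weighted Lebesgue constant
$$\Lambda(w):=\sum_i|w_i|\,(1+\|u_i\|_2^2).$$
The capped estimator $\hat m_{\mathbf h,\mathrm c}(x)$ uses the minimizer of the same quadratic form over the convex set $\{w\in\mathcal W:\Lambda(w)\le2(d+1)\}$. If any of the three weight vectors is undefined, we replace it by $W_i=1/n$.

**Remark 2.1.** Controlling the absolute size of smoothing weights is an old idea; see Stone (1977) and Sacks and Ylvisaker (1978). We show that a cap depending only on $d$ is compatible with exact affine reproduction and the usual variance, at almost every point of every design.

## 3 Asymptotic theory

### 3.1 Consistency

Conditions taken from Im and Jeon (2026a) keep their labels.

**Condition L.** The function $L$ is nonincreasing, $L(0)=1$, and $0<\int_0^\infty L(r^2)r^j\,dr<\infty$ for every integer $j\ge0$.

The von Mises, exponential and uniform kernels all qualify. The value of $L(0)$ is only a normalization.

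**Condition B\*.** There are $\gamma\in(0,1)$ and $C_B\ge1$ such that, for all $n\le n'$ and all $\ell$,
$$C_B^{-1}(n'/n)^\gamma\le h_{n,\ell}/h_{n',\ell}\le C_B\,n'/n,\qquad n\rho_n\ge n^\gamma/C_B.$$

This is stronger than their Condition B. It covers $h_{n,\ell}\asymp n^{-\gamma_\ell}\log^{\lambda_\ell}(n+1)$ with $\gamma_\ell>0$ and $\sum_\ell\gamma_\ell<1$, so the ratios between coordinates may be unbounded.

Let $g_y(z):=(dP_{Y\mid X=z}/dP_Y)(y)$. Conditions on $g_y$ include its existence and joint measurability.

**Condition D3.** The functions $g_y$, $y\in\mathbb M$, are uniformly bounded and are equicontinuous at $x$.

**Theorem 3.1.** *Assume Conditions L and B\*, and let $s\in\{0,\mathrm c\}$. For every design $\mu$, at $\mu$-almost every $x$ where Condition D3 holds,*
$$d_{\mathbb M}(\hat m_{\mathbf h,s}(x),m_\oplus(x))=o_{\mathbb P}(1).$$

The case $s=0$ is a metric-space version of the classical results cited above and is included for comparison. The statement is false for $s=1$.

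**Theorem 3.2.** *Let $d\ge2$, and assume Conditions L and B\*.*

*(i) For any $\mathbb M$ and any distinct $y_0,y_1\in\mathbb M$, there is a distribution with $Y\in\{y_0,y_1\}$ that satisfies Condition D3 at every point and for which, at $\mu$-almost every $x$,*
$$\limsup_{n\to\infty}\mathbb P\Big(d_{\mathbb M}(\hat m_{\mathbf h,1}(x),m_\oplus(x))\ge\tfrac14d_{\mathbb M}(y_0,y_1)\Big)=1.$$

*(ii) There are a countable compact space $\mathbb M$ and independent $X$ and $Y$ such that the Fréchet mean of $Y$ is unique and isolated in $\mathbb M$, and, at $\mu$-almost every $x$,*
$$\limsup_{n\to\infty}\mathbb P\big(d_{\mathbb M}(\hat m_{\mathbf h,1}(x),m_\oplus(x))=1\big)\ge\tfrac12.$$

Part (i) applies to every space in Example 2.1. Its proof also shows that ordinary scalar local linear regression can be inconsistent almost everywhere for a continuous binary regression function. Part (ii) is an effect of the size of the response space.

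### 3.2 Rate of convergence

Let $B_{\mathbb M}(y,\delta)$ denote an open ball, and let $N(\epsilon,\cdot)$ denote the covering number for $d_{\mathbb M}$.

**Condition D5.** Each $g_y$ is twice differentiable in the angles. The functions $g_y$, their gradients and their Hessians are bounded uniformly over $\mathbb M\times\mathbb T^d$.

**Condition M2.** The minimizer $m_\oplus(x)$ is unique. There are $C_\oplus>0$ and $\beta>1$ such that, for all $y$ near $m_\oplus(x)$,
$$M_\oplus(x,y)-M_\oplus(x,m_\oplus(x))\ge C_\oplus d_{\mathbb M}(y,m_\oplus(x))^\beta.$$

**Condition M3.** For some $\alpha\in(0,1]$, as $\delta\to0$,
$$\int_0^{1/2}\sqrt{1+\log N(\delta\epsilon,B_{\mathbb M}(m_\oplus(x),\delta))}\,d\epsilon=O(\delta^{\alpha-1}).$$

These three conditions follow from the hypotheses of the rate theorem of Im and Jeon (2026a). They also hold in Theorem 3.2(ii), so the local linear estimator needs a further assumption. The following one is satisfied in Example 2.1.

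**Condition M4.** For some $q_{\mathbb M}<\infty$, $\log N(\epsilon,\mathbb M)=O(\epsilon^{-q_{\mathbb M}})$ as $\epsilon\to0$.

From now on, $\psi_n\ge1$ is a nondecreasing sequence. The results are governed by the test
$$\sum_{n=1}^\infty\frac1{n\psi_n^2}<\infty.\tag{3.1}$$

**Theorem 3.3.** *Assume Conditions L, B\* and D5. For every design $\mu$, at $\mu$-almost every $x$ where Conditions M2 and M3 hold,*
$$d_{\mathbb M}(\hat m_{\mathbf h,s}(x),m_\oplus(x))=O_{\mathbb P}\Big((\psi_n\|\mathbf h\|_2^2)^{\frac1{\beta-1}}+(n\rho_n)^{-\frac1{2(\beta-\alpha)}}\Big)\tag{3.2}$$
*in each of the following cases:*

*(i) $s=1$, Condition M4 holds, and $\psi_n$ satisfies (3.1);*

*(ii) $s=1$, Condition M4 holds, $d=1$, $L$ has bounded support, and $\psi_n\equiv1$;*

*(iii) $s=\mathrm c$ and $\psi_n\equiv1$.*

With $\psi_n\equiv1$, (3.2) is the bound that Im and Jeon (2026a) obtain for a smooth positive density. The next theorem shows that (3.1) cannot be relaxed when $d\ge2$.

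**Theorem 3.4.** *Let $d\ge2$, assume Conditions L and B\*, and suppose that (3.1) fails. Let $y_0\ne y_1$ be joined by a minimizing geodesic in $\mathbb M$. There is a distribution with $Y\in\{y_0,y_1\}$ that satisfies Condition D5 and for which, at $\mu$-almost every $x$,*
$$d_{\mathbb M}(\hat m_{\mathbf h,1}(x),m_\oplus(x))\quad\text{is not}\quad O_{\mathbb P}(\psi_n\|\mathbf h\|_2^2).$$

For $\mathbb M=[0,1]$, Conditions M2–M4 always hold with $\beta=2$ and $\alpha=1$. Call $r_n$ a *design-free rate* of an estimator if, for every distribution on $\mathbb T^d\times[0,1]$ satisfying Condition D5, its error is $O_{\mathbb P}(r_n)$ at $\mu$-almost every point.

**Corollary 3.1.** *Let $d\ge2$ and assume Condition L.*

*(i) Let $h_{n,\ell}\asymp n^{-1/(d+4)}$ for all $\ell$. Then $n^{-2/(d+4)}$ is a design-free rate of $\hat m_{\mathbf h,\mathrm c}$. The sequence $\psi_nn^{-2/(d+4)}$ is a design-free rate of $\hat m_{\mathbf h,1}$ if and only if (3.1) holds.*

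*(ii) There are bandwidths satisfying Condition B\* for which $n^{-2/(d+4)}(\log n)^\kappa$ is a design-free rate of $\hat m_{\mathbf h,1}$ if and only if $\kappa>d/(2d+8)$.*

In part (i), for instance, the factor $\sqrt{\log n\,\log\log n}$ is too small, while $\sqrt{\log n}\,\log\log n$ is enough.

The square in (3.1) has a simple source. A group carrying a fraction $\tau^2$ of the local mass can lie about $1/\tau$ standard deviations from the rest without controlling the fitted slope. At such a group, the fit is an extrapolation that magnifies the bias by $1/\tau$. This can happen independently at each dyadic scale. A typical point then meets it infinitely often exactly when the values of $\tau^2$ are not summable.

We do not treat data-dependent bandwidths, and we do not decide whether Theorem 3.2(i) extends to $d=1$.

---

# Supplementary Material

Part A proves the upper bounds and Part B constructs the examples. The letters $c,C$ denote positive constants that may change. Condition L and the inequalities $2t^2/\pi^2\le1-\cos t\le t^2/2$ on $[-\pi,\pi]$ give constants $a\in(0,d^{-1/2}]$ and $c_L>0$ such that, for every $q>0$,
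$$c_L\mathbf 1\{\|u_i\|_\infty\le a\}\le K_i\le\min\{1,\,C_q(1+\|u_i\|_\infty)^{-q}\}.\tag{S}$$

## A Proofs of Theorems 3.1 and 3.3

Let $s_{k\ell}$ be the largest number of the form $2\pi2^{-j}$ not exceeding $\min\{1,a\min_{n\le2^{k+1}}h_{n,\ell}\}$. Let $\mathcal Q_k$ be the dyadic partition of $\mathbb T^d$ into half-open boxes with sides $s_{k\ell}$ and volume $v_k$. These partitions are nested. By Condition B\*, $s_{k\ell}\asymp h_{n,\ell}$ for $2^k\le n<2^{k+1}$, and there is an integer $r$ with
$$s_{k+r,\ell}\le s_{k\ell}/4,\qquad v_{k+r}\ge cv_k.$$

For $x\in Q\in\mathcal Q_k$, define
$$D_k(x):=\inf\big\{\mu\{z\in Q:|p(z)|>1\}:\ p\text{ affine on }Q,\ |p(x)|>d+1\big\},$$
$$A_k(x):=A_Q:=\sum_{Q'\in\mathcal Q_k}(1+|Q-Q'|)^{-d-1}\mu(Q').$$
Here $|Q-Q'|$ is the maximum-norm distance between the indices of the boxes in the cyclic grid. We have $\sum_{Q\in\mathcal Q_k}A_Q\le C$. By (S), for $2^k\le n<2^{k+1}$,
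$$\mathbb E\big[K_1(1+\|u_1\|_2^2)^2\big]\le CA_k(x).\tag{A.1}$$

### A.1 Lemmas for the proofs

The first lemma is a truncated analogue of the fact that leverages sum to the dimension.

**Lemma A.1.** *For $Q\in\mathcal Q_k$ and $t>0$, we have $\mu\{x\in Q:D_k(x)<t\}\le(d+2)^2t$.*

*Proof.* Shrinking $p$ slightly and then perturbing it shows that the infimum may be restricted to rational coefficients. Hence $E:=\{x\in Q:D_k(x)<t\}$ is Borel. For $x\in E$, we can measurably choose $p_x$ with $|p_x(x)|>d+1$ and $\mu\{z\in Q:|p_x(z)|>1\}<t$.

Suppose $\mu(E)>0$, and draw $\xi_1,\dots,\xi_{d+2}$ independently from $\mu(\cdot\mid E)$. The matrix $(p_{\xi_i}(\xi_j))_{i,j}$ has rank at most $d+1$, so it is not strictly diagonally dominant. Some off-diagonal entry therefore exceeds one in absolute value. Each does so with probability at most $t/\mu(E)$. A union bound completes the proof. ∎

**Lemma A.2.** *For $\mu$-almost every $x$, $\inf_kD_k(x)/v_k>0$. If (3.1) holds, then for $\mu$-almost every $x$ we also have $D_k(x)\ge A_k(x)/\psi_{2^k}^2$ for all large $k$.*

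*Proof.* By Lemma A.1, $\mu\{D_k<A_k/\psi_{2^k}^2\}\le C/\psi_{2^k}^2$. Cauchy condensation and the Borel–Cantelli lemma give the second assertion.

For the first, let $p$ be affine on $Q\in\mathcal Q_k$, and let $z^*$ be a vertex maximizing $|p|$ on $\bar Q$. For $z\in\bar Q$,
$$|p(\tfrac34z^*+\tfrac14z)|\ge\tfrac12|p(z^*)|.$$
Since $d+1\ge2$, it follows that
$$D_k(x)\ge\min\{\mu(Q'):Q'\in\mathcal Q_{k+r},\ Q'\subset Q\},\qquad x\in Q.\tag{A.2}$$

Fix $\epsilon>0$. Call a box $Q'$ of any generation *light* if $\mu(Q')<\epsilon\operatorname{vol}(Q')$. The maximal light boxes are disjoint, so their union $U$ has $\mu(U)\le(2\pi)^d\epsilon$.

Suppose that $x\in Q\setminus U$, $Q\in\mathcal Q_k$ and $D_k(x)<\epsilon v_{k+r}$. By (A.2), $Q$ contains a light box of generation $k+r$. The maximal light box $Q^*$ containing it misses $x$, so $Q^*\subsetneq Q$. Thus $Q^*$ first appears in one of the generations $k+1,\dots,k+r$, and $v_{k+r}\le\operatorname{vol}(Q^*)$. Each $Q^*$ arises from at most $r$ pairs $(k,Q)$. Applying Lemma A.1 to these pairs gives
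$$\mu\{x\notin U:D_k(x)<\epsilon v_{k+r}\text{ for some }k\}\le(d+2)^2\epsilon r\sum_{Q^*}\operatorname{vol}(Q^*)\le C\epsilon.$$
Letting $\epsilon\to0$ proves the first assertion. ∎

**Lemma A.3.** *The following hold at $\mu$-almost every $x$.*

*(i) With probability tending to one, all three weight vectors are defined, each satisfies $\sum_iW_i^2\le C_x/(n\rho_n)$, and $\sum_iK_i\ge n\rho_n/C_x$.*

*(ii) Under (3.1), the local linear weights satisfy $\Lambda(W)=O_{\mathbb P}(\psi_n)$. If $\mu$ is uniform, they satisfy $\Lambda(W)=O_{\mathbb P}(1)$.*

*Proof.* Take $x$ as in Lemma A.2. Let $2^k\le n<2^{k+1}$, $x\in Q\in\mathcal Q_k$ and $D=D_k(x)$. Then $nD\ge c_xn\rho_n\ge c_x'n^\gamma$.

We use Vapnik's relative deviation inequality (Theorem 2.1 of Anthony and Shawe-Taylor (1993)). For a class of sets with shatter function $S$ and the empirical measure $\mu_n$, it states that
$$\mathbb P\big(\mu(E)-\mu_n(E)>t\sqrt{\mu(E)}\text{ for some }E\text{ in the class}\big)\le4S(2n)e^{-nt^2/4}.$$
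For the sets $\{z\in Q:|p(z)|>1\}$ we have $S(2n)\le(2n+1)^{2d+2}$. Take $t=\sqrt D/2$ and $J=\lceil nD/2\rceil$. With probability tending to one, every affine $p$ with $|p(x)|>d+1$ has $|p(X_i)|>1$ at $J$ or more observations in $Q$. By scaling, for every affine $p$, the $J$th largest of the values $|p(X_i)|$, $X_i\in Q$, is at least $|p(x)|/(d+1)$.

We now use the duality argument for norming sets (Chapter 3 of Wendland (2005)). Let $\mathcal K$ be the set of $w$ supported on $\{i:X_i\in Q\}$ with $\|w\|_1\le d+1$ and $\|w\|_\infty\le(d+1)/J$. We have just shown that $\max_{w\in\mathcal K}\sum_iw_ip(X_i)\ge p(x)$ for every affine $p$. By the separating hyperplane theorem, the compact convex set $\{\sum_iw_i(1,\theta_i):w\in\mathcal K\}$ contains $(1,0)$. So there is $w^*\in\mathcal K\cap\mathcal W$.

On $Q$ we have $\|u_i\|_2\le1$ and $K_i\ge c_L$. Hence $\Lambda(w^*)\le2(d+1)$, and comparison with $w^*$ shows that both the local linear and the capped weights satisfy
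$$\sum_iW_i^2\le\sum_{i:K_i>0}W_i^2/K_i\le C/(nD).$$
Also $\sum_iK_i\ge c_LJ$, and the local constant weights have $\sum_iW_i^2\le1/\sum_iK_i$. This proves (i).

By the Cauchy–Schwarz inequality and (A.1), $\Lambda(W)^2=O_{\mathbb P}(A_k(x)/D)$. Part (ii) follows from Lemma A.2, since $A_k\le Cv_k$ for the uniform design. ∎

### A.2 Proof of Theorem 3.1

We work on the event in Lemma A.3(i). Let $\mathbb E_X$ denote expectation given the predictors, and put
$$\sigma_n^2:=\sum_iW_i^2,\qquad B_n:=\sup_{y\in\mathbb M}\Big|\sum_iW_ig_y(X_i)-g_y(x)\Big|,$$
$$G(y):=\sum_iW_i\big(d_{\mathbb M}^2(Y_i,y)-M_\oplus(X_i,y)\big).$$
Since $M_\oplus(z,y)=\int d_{\mathbb M}^2(y',y)g_{y'}(z)\,dP_Y(y')$, we have $|\hat M(y)-M_\oplus(x,y)|\le CB_n+|G(y)|$. The function $G$ is Lipschitz with constant $C\|W\|_1$. Hoeffding's inequality on an $\epsilon$-net therefore gives
$$\mathbb E_X\sup_y|\hat M(y)-M_\oplus(x,y)|\le C\Big(B_n+\epsilon\|W\|_1+\sigma_n\sqrt{1+\log N(\epsilon,\mathbb M)}\Big).\tag{A.3}$$

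For $s\in\{0,\mathrm c\}$, $\|W\|_1$ is bounded and $\sigma_n\to0$. For fixed $\delta>0$, the sum $\sum_{\|\theta_i\|_2>\delta}|W_i|$ tends to zero. Indeed, for $s=\mathrm c$ it is at most $\Lambda(W)\|\mathbf h\|_2^2/\delta^2$. For $s=0$ it is $O(\|\mathbf h\|_2^q/\rho_n)$ for every $q$, by (S). Condition D3 now gives $B_n\to0$.

Letting $n\to\infty$ and then $\epsilon\to0$ in (A.3) shows that $\hat M\to M_\oplus(x,\cdot)$ uniformly in probability. The limit is continuous and $\mathbb M$ is compact, so the theorem follows. ∎

### A.3 Proof of Theorem 3.3

The weights reproduce affine functions. Taylor's theorem and Condition D5 thus give
$$B_n\le C\|\mathbf h\|_2^2\Lambda(W).$$
In cases (i) and (iii), this yields $B_n=O_{\mathbb P}(\psi_n\|\mathbf h\|_2^2)$.

Consider case (ii). If all $\theta_i$ with $K_i>0$ coincide, they equal zero because $\mathcal W\ne\emptyset$, and then $B_n=0$. Otherwise, by the Cauchy–Binet formula, the least squares line is an average of the two-point interpolants, with weights proportional to $K_iK_j(\theta_i-\theta_j)^2$. Each such interpolant of $g_y$ has error at most $C|\theta_i\theta_j|\le C\|\mathbf h\|_2^2$ at $x$. So $B_n\le C\|\mathbf h\|_2^2$.

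Next we check consistency. In case (iii) it follows from Theorem 3.1. In the other cases, Lemma A.3 gives $\Lambda(W)=O_{\mathbb P}(\log n)$ and $\sigma_n=O_{\mathbb P}(n^{-\gamma/2})$. We then use Condition M4 and (A.3) with $\epsilon=(\log n)^{-2}$.

Write $m=m_\oplus(x)$, $\hat m=\hat m_{\mathbf h,s}(x)$ and $\hat\delta=d_{\mathbb M}(\hat m,m)$. We have $\hat M(\hat m)\le\hat M(m)$, and $d_{\mathbb M}^2$ is Lipschitz in each argument. For a small $\delta_0>0$, Condition M2 therefore gives
$$C_\oplus\hat\delta^\beta\le CB_n\hat\delta+|G(\hat m)-G(m)|\qquad\text{on }\{\hat\delta<\delta_0\}.\tag{A.4}$$

Given the predictors, $G$ has sub-Gaussian increments for the metric $C\sigma_nd_{\mathbb M}$. Dudley's inequality bounds the expected supremum of such increments by a constant times the entropy integral (Corollary 2.2.8 of van der Vaart and Wellner (1996)). With Condition M3, it gives
$$\mathbb E_X\sup_{y\in B_{\mathbb M}(m,\delta)}|G(y)-G(m)|\le C\sigma_n\delta^\alpha,\qquad\delta\le2\delta_0.$$

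Put $r_n=B_n^{1/(\beta-1)}+\sigma_n^{1/(\beta-\alpha)}$. On the event $\{2^{j-1}r_n\le\hat\delta<\min(2^jr_n,\delta_0)\}$ with $j$ large, $CB_n\hat\delta$ is at most half of the left side of (A.4). By Markov's inequality, this event has conditional probability at most $C2^{-j(\beta-\alpha)}$. Summing over $j$ and using consistency gives $\hat\delta=O_{\mathbb P}(r_n)$. Lemma A.3(i) completes the proof. ∎

## B Proofs of Theorems 3.2 and 3.4 and Corollary 3.1

In this part, $W$ denotes the local linear weights. The constructed designs lie in a cube of side less than $\pi$, so $\theta_i=X_i-x$. When $Y\in\{y_0,y_1\}$, we write
$$\Delta=d_{\mathbb M}(y_0,y_1),\quad\zeta_i=\mathbf 1\{Y_i=y_1\},\quad\eta(z)=\mathbb P(Y=y_1\mid X=z),\quad\hat\eta=\sum_iW_i\zeta_i.$$
With $F_t(y):=(1-t)d_{\mathbb M}^2(y_0,y)+td_{\mathbb M}^2(y_1,y)$, we have $\hat M=F_{\hat\eta}$ and $M_\oplus(x,\cdot)=F_{\eta(x)}$. We take $g_{y_1}=\eta/\mathbb E\eta(X)$, $g_{y_0}=(1-\eta)/(1-\mathbb E\eta(X))$, and $g_y=1$ for all other $y$.

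### B.1 Lemmas for the proofs

**Lemma B.1.** *(i) Let $y$ minimize $F_t$. If $t\ge1$, then $d_{\mathbb M}(y_0,y)\ge\Delta/2$. If $0\le t\le1/17$, then $d_{\mathbb M}(y_0,y)\le\Delta/4$. If $t\in[0,1]$ and a minimizing geodesic joins $y_0$ to $y_1$, then $d_{\mathbb M}(y_0,y)=t\Delta$.*

*(ii) If $1/8\le\eta\le1/4$, then $S:=\sum_iW_i(\zeta_i-\eta(X_i))$ exceeds $c\sigma_n$ with probability at least $c$, conditionally on the predictors. Here $c>0$ is an absolute constant.*

*Proof.* (i) For $t\ge1$, the inequalities $F_t(y)\le F_t(y_1)\le0$ give $d_{\mathbb M}(y_1,y)\le d_{\mathbb M}(y_0,y)$. The second claim follows from $(1-t)d_{\mathbb M}^2(y_0,y)\le F_t(y_0)=t\Delta^2$. For the third, the triangle inequality gives
$$F_t(y)\ge(d_{\mathbb M}(y_0,y)-t\Delta)^2+t(1-t)\Delta^2,$$
with equality along the geodesic.

(ii) We have $\mathbb E_XS^2\asymp\sigma_n^2$ and $\mathbb E_XS^4\le C\sigma_n^4$. Hölder's inequality gives $\mathbb E_XS^+=\frac12\mathbb E_X|S|\ge c\sigma_n$. Apply the Paley–Zygmund inequality to $S^+$. ∎

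The next design bends by a relative amount $\tau_k$ at its $k$th scale, with $\sum_k\tau_k^2=\infty$. It is modelled on the flat snowflake sets familiar from the theory of rectifiability (Jones (1990)). We add a light outlying group at each scale.

**Lemma B.2.** *Let $d\ge2$ and suppose that (3.1) fails. After relabelling the coordinates, there are a design $\mu$ on $[-\frac12,\frac12]^d$, sample sizes $n_k\uparrow\infty$, and numbers $\tau_k=2^{-m_k}$ with $\tau_k\psi_{n_k}\to0$, with the following property. For $\mu$-almost every $x$ there are infinitely many $k$ along which $\|\mathbf h_{n_k}\|_2^2/\tau_k\to0$ and, for $n=n_k$, with probability at least $1/2$,*
$$\sum_i|W_i|\ge\frac c{\tau_k},\qquad x_1^2-\sum_iW_iX_{i1}^2\ge\frac{c\|\mathbf h\|_2^2}{\tau_k}.\tag{B.1}$$

*Proof.* Let $R$ be a large constant. The constants $c,C$ in this proof do not depend on $R$.

*Step 1: the design.* Put $n_k=\lceil(C_BR)^{1/\gamma}\rceil^k$. For large $R$, Condition B\* gives
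$$R\le h_{n_k,\ell}/h_{n_{k+1},\ell}\le R^{2/\gamma},\qquad h_{n_1,\ell}\le1.$$
The numbers $a_k=\psi_{n_k}^{-2}$ are not summable. Hence $a_k/(a_1+\dots+a_k)$ is nonincreasing, is not summable, and is $o(a_k)$. Let $\tau_k=2^{-m_k}$, $m_k\ge1$, be the largest such power of two whose square does not exceed this ratio. Then $\tau_k$ is nonincreasing, $\sum_k\tau_k^2=\infty$ and $\tau_k\psi_{n_k}\to0$.

Let $\mathcal J$ be the set of $k$ such that
$$k>m_k,\qquad\tau_{k-m_k}=\tau_k,\qquad\tau_k\ge1/k,\qquad h_{n_k,1}=\max_\ell h_{n_k,\ell}.$$
The first three requirements remove at most $\sum_mm4^{-m}+\sum_kk^{-2}$ from $\sum_k\tau_k^2$. We can therefore label the coordinates so that $\sum_{k\in\mathcal J}\tau_k^2=\infty$.

Let $e_1,\dots,e_d$ be the standard basis, and let $Z_1,Z_2,\dots$ be independent *digits*. The digit $Z_k$ equals $e_2$ with probability $\tau_k^2/R^2$. Otherwise it is uniform on the $d+1$ *regular* values
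$$-e_1,\quad e_1,\quad\tau_ke_2,\quad e_3,\ \dots,\ e_d.$$
Set $H_k=(a/4)\operatorname{diag}(\mathbf h_{n_k})$, and let $\mu$ be the law of $X=\sum_kH_kZ_k$. Distinct values of a digit are at least $1/2$ apart in the maximum norm. Hence two points $z,z'$ whose digits first differ at place $k$ satisfy
$$\|H_k^{-1}(z-z')\|_\infty\ge\tfrac12-\tfrac4R\ge\tfrac14.\tag{B.2}$$

*Step 2: the scales used at $x$.* Let $x$ have digits $z_1,z_2,\dots$. Let $\mathcal C_k$ be the set of support points sharing the first $k-1$ of them, and put $\pi_k=\mu(\mathcal C_k)$. Let $E_k$ be the set of $x$ for which $z_{k-m_k},\dots,z_{k-1}$ are regular and
$$\pi_{k-j}\le R^j\pi_k,\qquad1\le j<k.\tag{B.3}$$
For $k\in\mathcal J$, regularity fails with $\mu$-probability at most $m_k4^{-m_k}$. When it holds and $R\ge2(d+2)$, (B.3) is automatic for $j\le m_k$. For larger $j$, we use $\int(\pi_{k-j}/\pi_k)\,d\mu=(d+2)^j$ and Markov's inequality. Together these give
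$$\mu(E_k^c)\le m_k4^{-m_k}+2^{-m_k}\to0\qquad\text{along }\mathcal J.$$

The partial sums of $\sum_{k\in\mathcal J}\tau_k^2\mathbf 1_{E_k}$, divided by those of $\sum_{k\in\mathcal J}\tau_k^2$, thus tend to one in $L^1(\mu)$. So the former series diverges almost everywhere. Lévy's extension of the Borel–Cantelli lemma says that adapted events occur infinitely often almost surely where their conditional probabilities have infinite sum (Theorem 12.15 of Williams (1991)). The set $E_k$ depends only on digits before place $k$. Hence, for almost every $x$, there are infinitely many $k\in\mathcal J$ with $x\in E_k$ and $z_k=e_2$.

Fix such $x$ and $k$, and write $n=n_k$ and $\tau=\tau_k$. Along these $k$, we have $\|\mathbf h\|_2^2/\tau\le k\|\mathbf h_{n_k}\|_2^2\to0$. By (B.3), $n\pi_k\ge n_kR^{-k}\to\infty$.

*Step 3: the size of the weights.* Introduce the affine coordinates
$$T(z)=\operatorname{diag}(1,\tau^{-1},1,\dots,1)\,H_k^{-1}\Big(z-\sum_{j<k}H_jz_j\Big).$$
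Given $X\in\mathcal C_k$ and a regular value of $Z_k$, we have $T(X)=v+\xi$, where $v$ is a vertex of the simplex $V=\{-e_1,e_1,e_2,\dots,e_d\}$. For $\ell\ne2$ we have $|\xi_\ell|\le2/R$. Since $\mathbb EZ_{j2}^2\le2\tau^2$ for $j\ge k$, Minkowski's inequality gives $\mathbb E\xi_2^2\le C/R^2$. Throughout $\mathcal C_k$ we have $\|T\|_\infty\le2/\tau$, and the kernel is at least $c_L$.

Fix disjoint small balls around the vertices of $V$, with radius depending only on $d$. For large $R$, with probability tending to one, each ball contains $T(X_i)$ for at least $cn\pi_k$ observations in $\mathcal C_k$. The centroids of these $d+1$ groups form a uniformly nondegenerate simplex. The barycentric coordinates of $T(x)$ in it are bounded by $C/\tau$. Spreading each coordinate evenly over its group produces an element of $\mathcal W$. By minimality of $W$,
$$\sum_{i:K_i>0}W_i^2/K_i\le C/(\tau^2n\pi_k).\tag{B.4}$$

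*Step 4: a quadratic that is nearly affine under $\mu$.* Put $\phi=1-T_1^2$ and $p=T_2+\dots+T_d$. These functions agree where $T\in V$. Define $\varrho=|\phi-p|$ on $\mathcal C_k$, and $\varrho=|\phi|+|p|$ elsewhere. We claim that
$$\mathbb E[K_1\varrho(X_1)^2]\le C\pi_k/R^2.\tag{B.5}$$
Points of $\mathcal C_k$ with a regular $k$th digit have $\varrho\le C\|\xi\|_2$. The other points of $\mathcal C_k$ have $\varrho\le C/\tau$ and total mass $\pi_k\tau^2/R^2$. Both contributions are at most $C\pi_k/R^2$.

Now consider $\mathcal C_{k-j}\setminus\mathcal C_{k-j+1}$ for $1\le j<k$. There the kernel is at most $C_qR^{-qj}$, by (B.2) and (S). On $\mathcal C_{k-j}$ we have $|T_\ell|\le4R^{2j/\gamma}$ for $\ell\ne2$. For $T_2$ there are two cases.

- If $j>m_k$, then $|T_2|\le4R^{2j/\gamma}/\tau\le4\cdot2^jR^{2j/\gamma}$.
- If $j\le m_k$, then $|z_{i2}|\le\tau$ for $k-j\le i<k$, and $\mathbb EZ_{i2}^2\le2\tau^2$ for all $i\ge k-j$. Hence $\mathbb E[T_2(X)^2\mid X\in\mathcal C_{k-j}]\le CR^{4j/\gamma}$.

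In both cases $\mathbb E[(|\phi|+|p|)^2\mid X\in\mathcal C_{k-j}]\le C4^jR^{8j/\gamma}$. Take $q=8/\gamma+3$. By (B.3), the contribution of this set is at most $C\pi_k(4/R^2)^j$. Summing over $j$ proves (B.5).

*Step 5: conclusion.* Combine (B.4), (B.5), Markov's inequality and the Cauchy–Schwarz inequality. For large $k$, with probability at least $1/2$,
$$\sum_i|W_i|\varrho(X_i)\le C/(R\tau).$$
Since $z_k=e_2$, we also have $p(x)\ge(1-2d/R)/\tau$. Fix $R$ so large that the first bound is at most $1/(4\tau)$ and the second is at least $3/(4\tau)$.

The weights reproduce $p$, and both $\phi$ and $\phi\mathbf 1_{\mathcal C_k}$ differ from $p$ by at most $\varrho$. Thus
$$\sum_iW_i(\phi\mathbf 1_{\mathcal C_k})(X_i)\ge\frac1{2\tau},\qquad\sum_iW_i\phi(X_i)\ge\frac1{2\tau}.$$
As $|\phi|\le3$ on $\mathcal C_k$, the first inequality in (B.1) follows. The function $z\mapsto-z_1^2$ differs from $(ah_{n,1}/4)^2\phi$ by an affine function, and $\phi(x)\le1$. Since $h_{n,1}$ is the largest bandwidth, the second inequality follows for large $k$. ∎

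For Theorem 3.2(i), one small jump of $\eta$ must spoil the fit at many scales. We arrange this with rare points of high leverage. Each of them enters the sample only at the scale where it is needed.

**Lemma B.3.** *Let $d\ge2$. Let $X'$ have finite support $\mathcal A\subset[-1,1]^d$, let $\eta':\mathcal A\to[0,1]$, and let $\delta\in(0,1/4)$. There exist*

- *a finitely supported vector $Z$, independent of $X'$, with $\|Z\|_\infty\le\delta$;*
- *an atom $c_1$ of $Z$, and atoms $s_1,\dots,s_J$ of total probability $1/2$;*
- *sample sizes $n_1,\dots,n_J\ge1/\delta$, and a number $\delta'\in(0,\delta)$,*

*with the following property. Suppose that $X=X'+Z+\Xi$ with $\|\Xi\|_\infty\le\delta'$, and that $\zeta\in\{0,1\}$ satisfies*
$$\big|\mathbb P(\zeta=1\mid X',Z,\Xi)-\eta'(X')-\delta\mathbf 1\{Z=c_1\}\big|\le\delta'.$$
*If $x'\in\mathcal A$ and $\|x-x'-s_k\|_\infty\le\delta'$, then $\mathbb P(\hat\eta\ge1)\ge1-\delta$ at $x$ for $n=n_k$.*

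*Proof.* Fix integers $\lambda\ge2(1+4d/c_L)/\delta$ and $A>4/\gamma$, and put $J=\lambda^2$. For a large integer $\nu$, set
$$n_k=\nu^{A^k},\qquad r_k=n_k^{-3},\qquad\omega=n_J^{-4},\qquad\delta'=\omega^2.$$
The law of $Z$ is as follows.

| Atom | Probability |
|---|---|
| $c_\ell=\omega e_\ell$, for $\ell\in\{1,\dots,d\}\setminus\{2\}$ | $1/(4d)$ each |
| $s_k=r_ke_2$, for $k\le J$ | $1/(2J)$ each |
| $f_k=n_k(\lambda\omega e_1-r_ke_2)$, for $k\le J$ | $n_k^{-1/2}$ |
| $0$ | the remainder, at least $1/4$ |

Fix $x'$ and $k$, write $n=n_k$, and let $\nu\to\infty$. All estimates below are uniform in $\Xi$, $\zeta$ and $x$. Use the coordinates $t_2=(z-x')_2/r_k$ and $t_\ell=(z-x')_\ell/\omega$ for $\ell\ne2$. When $X'=x'$, the atoms $c_\ell$, $s_k$ and $f_k$ become $e_\ell$, $e_2$ and $n(\lambda e_1-e_2)$. The atoms $s_j$ with $j>k$ tend to $0$. The perturbation $\Xi$ moves each point by $O(\omega)$.

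Call an observation *remote* if $X'\ne x'$, or if $Z\in\{s_j,f_j\}$ for some $j<k$. Its distance from $x$ is at least $cn^{-3/A}$, so $\|u_i\|_\infty\ge cn^{\gamma/4}$. By (S), its kernel weight decays faster than every power of $\nu$. Its $t$-coordinates grow at most polynomially in $\nu$. All other observations lie within $O(n^{-2})$ of $x$. Since $h_{n,\ell}\ge c/n$, they have $K_i\ge c_L$.

With probability tending to one, the sample contains no atom $f_j$ with $j>k$, because $n\cdot n^{-A/2}\to0$. It also contains an observation with $(X',Z)=(x',f_k)$. For the atoms $0$, $c_\ell$ and $s_j$, the counts with $X'=x'$ are $1+o_{\mathbb P}(1)$ times their expectations.

Let $\hat p=b_0+\sum_\ell b_\ell t_\ell$ be the weighted least squares fit to $\zeta_i-\eta'(x')$. Projection decreases the norm, so $\sum_iK_i\hat p(X_i)^2\le n$. There are at least $cn$ observations near each of $0,e_1,\dots,e_d$. Hence the fit is unique and its coefficients are $O(1)$. At an observation of type $(x',f_k)$, we have both $\hat p=O(\sqrt n)$ and $\hat p=n(\lambda b_1-b_2)+O(1)$. Therefore
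$$b_2=\lambda b_1+o(1).\tag{B.6}$$

Among the observations with $X'=x'$, form three groups. Group 0 has $Z\in\{0,s_{k+1},\dots,s_J\}$, group 1 has $Z=c_1$, and group 2 has $Z=s_k$. With sums over group $g$, put
$$\kappa_g=n^{-1}\sum K_i,\qquad R_g=n^{-1}\sum K_i\big(\zeta_i-\eta'(x')-\hat p(X_i)\big).$$
Conditional Chebyshev inequalities and (B.6) give, up to $o_{\mathbb P}(1)$,
$$R_0/\kappa_0=-b_0,\qquad R_1/\kappa_1=\delta-b_0-b_1,\qquad R_2/\kappa_2=-b_0-\lambda b_1.\tag{B.7}$$

Apply the normal equations to the affine functions $t_1+\lambda t_2$ and $1+t_2/n-\sum_{\ell\ge3}t_\ell$. Both are $O(\omega)$ at observations of types $(x',f_k)$ and $(x',c_\ell)$, $\ell\ge3$, where the residuals are $O(\sqrt n)$. These observations and the remote ones are therefore negligible. We obtain
$$R_1+\lambda R_2=o(1),\qquad R_0+R_1+R_2=o(1).$$
So $(R_0,R_1)=(\lambda-1,-\lambda)R_2+o(1)$. Multiply the equations in (B.7) by $\lambda-1$, $-\lambda$ and $1$, and add them. The coefficients $b_0$ and $b_1$ cancel, which gives
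$$\hat p(x)=-\frac{R_2}{\kappa_2}+o_{\mathbb P}(1)=\frac{\lambda\delta}{1+\kappa_2\{(\lambda-1)^2/\kappa_0+\lambda^2/\kappa_1\}}+o_{\mathbb P}(1).$$

Let $\pi'=\mathbb P(X'=x')$. Up to $o_{\mathbb P}(1)$, we have $\kappa_2\le\pi'/(2\lambda^2)$ and $\kappa_0,\kappa_1\ge c_L\pi'/(4d)$. The denominator is thus at most $1+4d/c_L+o_{\mathbb P}(1)$. Hence $\hat\eta=\eta'(x')+\hat p(x)\ge2-o_{\mathbb P}(1)$. There are finitely many pairs $(x',k)$, so one large $\nu$ works for all of them. ∎

### B.2 Proof of Theorem 3.2

(i) Start from $X^{(0)}=0$, $\eta^{(0)}=1/34$ and $\delta_1=1/68$. At step $j$, apply Lemma B.3 to $(X^{(j-1)},\eta^{(j-1)},\delta_j)$. This gives $Z_j$, an atom $c_1^{(j)}$ and a tolerance $\delta_j'$. Take the $Z_j$ independent, and set
$$X^{(j)}=X^{(j-1)}+Z_j,\qquad\eta^{(j)}=\eta^{(j-1)}+\delta_j\mathbf 1\{Z_j=c_1^{(j)}\}.$$
Choose $\delta_{j+1}$ to be at most one quarter of $\delta_j'$, and at most one quarter of the least distance between atoms of $X^{(j)}$. The second requirement ensures that $X^{(j+1)}$ determines all earlier digits, so $\eta^{(j+1)}$ is a function of $X^{(j+1)}$.

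Let $X=\sum_jZ_j$. Since $\sum_{i>j}\delta_i\le\frac43\delta_{j+1}$, each $Z_j$ is a continuous function of $X$ on its compact support. Hence $\eta=\lim_j\eta^{(j)}$ is continuous there, with values in $[1/34,1/17]$. By Tietze's theorem it extends continuously to $\mathbb T^d$ with the same bounds. Condition D3 then holds everywhere.

The hypotheses of Lemma B.3 hold at every step. By the second Borel–Cantelli lemma, for almost every $x$ there are infinitely many $j$ whose digit is one of the atoms $s_k$. For each such $j$, there is $n\ge1/\delta_j$ with $\mathbb P(\hat\eta\ge1)\ge1-\delta_j$. Lemma B.1(i) completes the proof.

(ii) Take the design of Lemma B.2 with $\psi_n\equiv1$, and put $j(k)=\max\{1,\lfloor m_k/4\rfloor\}$. Each value of $j(k)$ occurs finitely often. We can therefore choose disjoint nonempty finite sets $U_1,U_2,\dots$ with $|U_{j(k)}|\ge n_k^3$ for all $k$. Let $V_j=\{v_{j,S}:S\subset U_j\}$ be further disjoint sets. Define
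$$U=\{u_\infty\}\cup\bigcup_jU_j,\qquad V=\{v_\infty\}\cup\bigcup_jV_j,\qquad\mathbb M=\{o\}\cup U\cup V.$$
Put $|y|=2^{-j-1}$ on $U_j\cup V_j$, and $|u_\infty|=|v_\infty|=0$. The distance between distinct points is

- $|y|+|y'|$ if $y$ and $y'$ both lie in $U$ or both lie in $V$;
- $1-2^{-j-1}$ between $v_{j,S}$ and a point of $S$;
- $1$ otherwise.

Distances between the three parts lie in $[3/4,1]$, and distances within a part are at most $1/2$. Replacing $y$ by $y'$ in the same part changes its distance to an outside point by at most $\max(|y|,|y'|)$. So this is a metric. It is compact because $U_j\to u_\infty$ and $V_j\to v_\infty$.

Independently of $X$, let $Y=o$ with probability $3/4$, and let $Y$ be uniform on $U_j$ with probability $2^{-j-2}$. The Fréchet function equals $1/4$ at $o$ and is at least $3/4$ elsewhere. By Lemma A.3(i), $\hat M(o)\to1/4$ in probability at almost every $x$.

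Take $n=n_k$ along the sequence in Lemma B.2, and write $j=j(k)$. With probability at least $1-1/n$, no point of $U_j$ is observed twice. In that case, for $S=\{Y_i:Y_i\in U_j,\ W_i>0\}$,
$$\hat M(v_{j,S})\le1-2^{-j-1}\sum_iW_i^+\mathbf 1\{Y_i\in U_j\}.$$
Given the predictors, the sum has mean $2^{-j-2}\sum_iW_i^+$ and variance at most $\sigma_n^2=o_{\mathbb P}(1)$. Also $\sum_iW_i^+\ge\|W\|_1/2$. On the event (B.1), the right side is therefore at most $1-c4^{-j}2^{m_k}+o_{\mathbb P}(1)$, which tends to $-\infty$. So $\hat m_{\mathbf h,1}(x)\ne o$ with probability at least $1/2-o(1)$. ∎

### B.3 Proof of Theorem 3.4

Take the design of Lemma B.2. Choose a smooth $\eta:\mathbb T^d\to[1/8,1/4]$ with $\eta(z)=(1-z_1^2)/4$ for $|z_1|\le1/2$. Condition D5 holds. By (B.1) and Lemma B.1(ii), for almost every $x$ and infinitely many $k$,
$$\mathbb P\big(\hat\eta-\eta(x)\ge c\|\mathbf h\|_2^2/\tau_k\big)\ge c,\qquad n=n_k.$$
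On this event, Lemma B.1(i) shows that the error is at least $\Delta\min\{c\|\mathbf h\|_2^2/\tau_k,1/4\}$. For large $k$ the minimum is its first entry. The ratio of that entry to $\psi_{n_k}\|\mathbf h\|_2^2$ tends to infinity. ∎

### B.4 Proof of Corollary 3.1

Part (i) follows from Theorems 3.3 and 3.4. For (ii), put $r_n=n^{-2/(d+4)}(\log n)^\kappa$. If $\kappa>d/(2d+8)$, apply Theorem 3.3(i) with
$$h_{n,\ell}\asymp n^{-1/(d+4)}(\log n)^{-2\kappa/d},\qquad\psi_n\asymp(\log n)^{\kappa(d+4)/d}.$$

Conversely, suppose that $r_n$ is a design-free rate and $\kappa\le d/(2d+8)$. Consider the uniform design with $Y\in\{0,1\}$ and $\eta\equiv1/4$. By Lemma A.3, $\Lambda(W)=O_{\mathbb P}(1)$. Hence there is a constant $t$ such that, for large $n$ and with probability at least $1/2$,
$$\sum_{\|u_i\|_2\le t}W_i\ge\tfrac12,\qquad\#\{i:\|u_i\|_2\le t\}\le Cn\rho_n.$$
On this event $\sigma_n^2\ge c/(n\rho_n)$. By Lemma B.1, the error exceeds $c(n\rho_n)^{-1/2}$ with probability bounded away from zero. This forces $\rho_n\ge c/(nr_n^2)$, and so
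$$\|\mathbf h\|_2^2\ge\rho_n^{2/d}\ge c\,r_n(\log n)^{-\kappa(d+4)/d}\ge c\,r_n/\sqrt{\log n}.$$
Thus $\sqrt{\log n}\,\|\mathbf h\|_2^2$ is also a design-free rate. This contradicts Theorem 3.4, since $\sum_n1/(n\log n)=\infty$. ∎
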